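# ON CONTROL PROBLEMS WITH INFINITELY MANY JUNCTION POINTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The classical theory of bounded state variables assumes that an optimal trajectory has finitely many junction points. We show that this assumption is not generic, even for one smooth state constraint of the first order.

We consider smooth problems with two state variables and two controls, where the controls enter linearly and range over a disc. Within this class there is an open set of problems, and an open set of end points, for which every optimal trajectory has infinitely many boundary segments. The junction times accumulate like $C/k^2$, and we compute $C$. Persistent accumulation of junction points follows also for time-optimal control in three dimensions.

The cause is a necessary condition on singular boundary segments that is stronger than the usual sign condition on the multiplier.

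## 1. INTRODUCTION

Gamkrelidze [2] and Berkovitz [1] obtained necessary conditions for problems with a state constraint $\theta(t,x)\ge0$ by dividing an optimal trajectory into finitely many interior and boundary segments. Later forms of the maximum principle [3], [4] do not need this division. It is still assumed in much of the second-order theory [5] and in numerical methods that treat junction times as unknowns [6]. It is therefore natural to ask whether the division is possible for most problems, or at least for most end points.

The classical examples of infinitely many switchings or contacts do not settle this question.

- The example of Robbins [7] has a constraint of the third order, and that of Fuller [8] has a singular arc of the second order. Both rest on identities among the data that a general perturbation destroys.
- Zelikin and Borisov [9] established optimal chattering for perturbations that respect the structure of Fuller's problem.
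- Kupka [10] found chattering extremals for an open set of systems in high dimension. His theorem concerns special extremals and does not assert their optimality.
- Boarotto and Sigalotti [11] bounded the order of accumulation for generic single-input systems without state constraints.

For state constraints with one control entering linearly, see Maurer [12] and the local syntheses in [13].

We shall give a negative answer for smooth problems with two states, two linearly entering controls in a disc, and one first-order state constraint. We know of no earlier example in which optimal chattering persists under all small perturbations of a control-affine system, its cost, its state constraint, and both end points.

The starting point is the sign condition $d\nu/dt\ge0$ quoted in [1, Remark 1]. On a singular boundary segment, the expression for $d\nu/dt$ can be evaluated at any control tangent to the boundary. Theorem 1 shows that it must be nonnegative at all of these controls. This stronger condition can cease to hold at a time $\tau$ when the classical one is still strict.

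Theorem 2 describes what happens if it ceases to hold through a simple zero. For suitable nearby end points, every optimal trajectory follows the singular segment until exactly $\tau$. It then makes infinitely many excursions from the boundary, at times asymptotic to $\tau+C/k^2$. In the examples of Fuller and Robbins the accumulation is geometric. Theorem 3 shows that this behavior persists under perturbation.

Conditions of Legendre type that involve the whole control set were found by Dmitruk [14] for singular extremals without state constraints, and Theorem 1 is in the same spirit. The differential inequalities of Sec. 5 are an instance of the energy method of [15]. The passage to a periodic limit in Sec. 6 follows the point of view of Müller [16] and Alberti and Müller [17]. The only result that we take from the control literature is the maximum principle, which is stated in Sec. 3.

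## 2. FORMULATION OF PROBLEM

Let $x,u\in\mathbb R^2$. Let $f_0,f_1,G_0,G_1,\theta$ be of class $C^\infty$ on a region of $(t,x)$-space. We assume that the matrix $G_1$ is invertible and that $\theta_x\ne0$ on the surface $\mathcal B^*=\{\theta=0\}$.

**Problem I.** Given $(t_0,x_0)$ and $(t_1,x_1)$, minimize

$$J(u)=\int_{t_0}^{t_1}\big(f_0(t,x)+f_1(t,x)\cdot u\big)\,dt$$

over the measurable controls whose trajectories join these points and satisfy

$$x'=G(t,x,u)=G_0(t,x)+G_1(t,x)u,\qquad R=1-|u|^2\ge0,\qquad \theta(t,x)\ge0 .$$

An *interior segment* of a trajectory is a maximal segment on which $\theta>0$. A *junction point* is an end of such a segment that lies on $\mathcal B^*$.

At a point $q=(t,x)$ the admissible velocities fill an ellipse $U(q)$. Since $G_1$ is invertible, there is a unique one-form $\omega$ on $(t,x)$-space with $\omega(1,G)=f_0+f_1\cdot u$. Thus $J$ is the integral of $\omega$ along the trajectory. Take local coordinates $(t,y,z)$ with $y=\theta$, and write

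$$d\omega=dy\wedge(A\,dt+B\,dz)+S\,dz\wedge dt. \tag{2.1}$$

A smooth trajectory $K_S$ in $\mathcal B^*$ can be given the equations $y=z=0$ by a choice of $z$. We call it a *singular boundary segment* if, along it,

$$S=0,\qquad S_z>0,\qquad (0,0)\in\operatorname{int}U(q). \tag{2.2}$$

The first two conditions say that $K_S$ is a singular extremal for motion within $\mathcal B^*$ and satisfies the strengthened generalized Legendre condition.

For $q$ near $K_S$, the admissible velocities with $y'=0$ are

$$(0,\zeta),\qquad -w(q)\le\zeta\le v(q),$$

where $v$ and $w$ are smooth and positive. Along $K_S$ define

$$m(t,\zeta)=A+B\zeta,\qquad m_-(t)=m(t,-w),\qquad m_+(t)=m(t,v). \tag{2.3}$$

The form $d\omega$ vanishes on the tangent planes of $\mathcal B^*$ along $K_S$. Hence the unordered pair $m_\pm$ does not depend on the choice of $z$.

The point of $K_S$ at time $\tau$ is a *transition point* if

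$$m_-(\tau)=0,\qquad m_-'(\tau)<0,\qquad m_+(\tau)>0. \tag{2.4}$$

The case in which $m_+$ and $m_-$ exchange roles reduces to this one by reversing $z$. The case of a positive derivative reduces to it by reversing time.

The part of $\partial U(q)$ near $(0,-w(q))$ will be called the *lower arc*. On it $z'$ is a function of $y'$, whose second derivative at $y'=0$ we denote by $\kappa(q)>0$. To a transition point we attach the positive numbers

$$\alpha=-m_-',\qquad \beta=\kappa B=\frac{\kappa\, m_+}{v+w},\qquad \gamma=S_z, \tag{2.5}$$

all evaluated at that point.

An example is

$$J=\int\big[z^2+y(1-t+u_2)\big]dt,\qquad y'=u_1,\quad z'=u_2,\quad |u|\le1,\quad y\ge0. \tag{2.6}$$

Here $m(t,\zeta)=1-t+\zeta$ and $v=w=1$. The origin is a transition point, with $\alpha=\beta=1$ and $\gamma=2$.

The constraint in Problem I is of the first order, since $\theta_xG_u\ne0$. Near $K_S$ the line of tangential controls passes through the interior of the disc. Therefore $R_u$ and $\theta_xG_u$ are independent at each tangential control with $R=0$. So the rank condition of [1], [2] holds at every control that can be used on a boundary segment.

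In what follows $c$ and $C$ denote positive constants whose values may change from line to line.

## 3. EQUIVALENT PROBLEM IN NORMAL FORM

We work in a small box about a point of $K_S$. The tangent to $U(q)$ at $(0,-w(q))$ has an equation $g=0$, where

$$g=z'+w(q)-\sigma(q)y'.$$

Replace $z$ by $z-\sigma(t,0,z)y$. This leaves the quantities (2.3) and (2.5) unchanged and makes $\sigma$ vanish on $\mathcal B^*$. Thus $\sigma=O(y)$. Since $U(q)$ is an ellipse,

$$g\ge c\,y'^2\ \text{ on }U(q),\qquad g=\tfrac12\kappa(q)y'^2+O(|y'|^3)\ \text{ on the lower arc}. \tag{3.1}$$

For a given small $y'$, the least value of $g$ on $U(q)$ is taken on the lower arc.

Adding an exact form to $\omega$ does not change the optimal trajectories. We first remove the coefficient of $dy$ by integrating in $y$. We then remove the coefficient of $dz$ on $y=0$, and finally the coefficient of $dt$ on $y=z=0$. The integrand becomes

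$$L=V(t,z)+y\big(a(q)+b(q)z'\big). \tag{3.2}$$

Along $K_S$ we have $V=V_z=0$, $V_{zz}=S_z>0$, $a=A$, and $b=B$. Substituting $z'=g-w+\sigma y'$ gives

$$L=V+b\,yg+y\big[m_-(t)+O(y+|z|)\big]. \tag{3.3}$$

Inside the box, Problem I is therefore equivalent to the following.

**Problem II.** Minimize $\int L\,dt$ over the Lipschitz curves with given end points that satisfy $y\ge0$ and $(y',z')\in U(q)$.

We continue to write $x$ for $(y,z)$ and $G=G_0+G_1u$ for the velocity. Put

$$H=\lambda_0L+\lambda\cdot G=\lambda_0(V+ay)+p\cdot G,\qquad p=(p_y,p_z)=(\lambda_y,\ \lambda_z+\lambda_0by).$$

We use the maximum principle in the following form [3], [4]. Suppose that an optimal trajectory has $y>0$ at both ends. Then there exist a constant $\lambda_0\ge0$, a function $\lambda$ of bounded variation, and a measure $d\nu\ge0$ carried by $\{y=0\}$, not all zero, with these properties:

- The adjoint equation $d\lambda=-H_x\,dt+(1,0)\,d\nu$ holds.
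- The control minimizes $H$ over the disc almost everywhere.
- Along the trajectory, $H$ agrees almost everywhere with an absolutely continuous function $\mathcal H$, and $\mathcal H'=H_t$.

The last equation has no measure term because the constraint $y\ge0$ does not contain $t$. We have

$$\mathcal H=\lambda_0(V+ay)+h(q,p),\qquad h(q,p)=p\cdot G_0-|G_1^{T}p|. \tag{3.4}$$

Since $U(q)$ is bounded and contains a fixed disc about the origin,

$$c|p|\le-h(q,p)\le C|p|. \tag{3.5}$$

## 4. A SINGULAR BOUNDARY SEGMENT

Along $K_S$ the adjoint equation and the minimum condition are satisfied by

$$\lambda_0=1,\qquad \lambda=0,\qquad d\nu=m(t,0)\,dt.$$

The function $H$ is then independent of $u$, so the conditions of Weierstrass and Clebsch hold. The classical sign condition is $m(t,0)\ge0$.

Suppose that $m_-(\bar t)<0$. Starting on $K_S$ at time $\bar t$, use velocities on the lower arc, with $y'=\eta$ for a time $\ell$ and then $y'=-\eta$ for a time $\ell$. Return to $K_S$ within $\mathcal B^*$, which takes a time $O(\ell)$. By (3.1) and (3.3), the cost of this detour is

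$$\eta\ell^2\big[m_-(\bar t)+O(\eta^2)\big]+O(\ell^3).$$

This is negative if first $\eta>0$ and then $\ell$ is chosen small, whereas $L=0$ on $K_S$. Reversing $z$ gives the same result for $m_+$.

Suppose instead that $m_-$ and $m_+$ are both positive at a point $\bar q$ of $K_S$. The compact convex set

$$\{(y',\,a+bz'):(y',z')\in U(\bar q)\}$$

then misses the half-line $\{0\}\times(-\infty,0]$, and it contains points whose first coordinate is zero. Strict separation gives a number $k$ such that $a+bz'+ky'>0$ on $U(\bar q)$. Near $\bar q$, therefore,

$$L+(\tfrac12ky^2)'\ge c(z^2+y).$$

Velocities are bounded, so all competitors of a sufficiently short piece of $K_S$ stay in this neighborhood. We have proved the following theorem.

**Theorem 1.** *If a singular boundary segment of Problem I is optimal, then along it*

$$m(t,\zeta)\ge0\quad\text{for every }\zeta\in[-w,v]. \tag{4.1}$$

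*If these inequalities are strict at a point, every sufficiently short piece of the segment containing that point is the unique optimal trajectory between its ends.*

**Remark 1.** If $B\neq0$ along $K_S$, the classical multiplier $m(t,0)$ lies strictly between $m_-$ and $m_+$. Suppose that (4.1) is strict initially and that $m(t,0)$ vanishes later. Then the smaller of $m_\pm$ vanishes strictly before $m(t,0)$ does, and its first zero, if simple, is a transition point. In (2.6) the classical conditions hold until $t=1$, but (4.1) fails for all $t>0$.

## 5. PASSAGE THROUGH A TRANSITION POINT

From now on the origin is a transition point, so that $b\ge c$ in the box. Along an admissible curve put

$$\rho=|z|+y^{3/4},\qquad e=z^2+y^{3/2}+yg .$$

Then $\rho^2\le2e$. We consider end points satisfying

$$-2\delta<t_0<-\delta,\qquad \delta<t_1<2\delta,\qquad y(t_i)\ge0,\qquad \rho(t_i)<\delta^2\quad(i=0,1), \tag{5.1}$$

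where $\delta$ is small. All curves joining them stay within $O(\delta)$ of the origin. The constants in this section do not depend on $\delta$ or on the end points.

**Bounds for the integrand.** Write $t_+=\max(t,0)$. By (2.4) and (3.3),

$$L\ge c(z^2+yg)-Cy(t_++y+|z|).$$

By (3.1) and $\sigma=O(y)$,

$$-(zy^{3/2})'=y^{3/2}(w-g-\sigma y')-\tfrac32zy^{1/2}y'\ \ge\ c\,y^{3/2}-C(z^2+yg).$$

Add a small fixed multiple $k_0$ of the second inequality to the first. In a small box we can absorb the terms $y^2$ and $y|z|\le y^{1/4}(y^{3/2}+z^2)$. Applying Young's inequality to $t_+y$, we obtain

$$L-k_0(zy^{3/2})'\ge c\,e-Ct_+^3. \tag{5.2}$$

In the other direction,

$$|L|\le C(e+|t|y)\le C(e+|t|^3). \tag{5.3}$$

**Connecting arcs.** Consider a point near the origin at which $y$ and $\rho$ have the values $\bar y\ge0$ and $\bar\rho$. Follow the lower arc with $y'=-\bar y^{1/4}$ for the time $\bar y^{3/4}$, and then move within $\mathcal B^*$ to $z=0$ at a fixed speed. On the first part, $g\le C\bar y^{1/2}$.

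This *connecting arc* reaches $K_S$ in a time at most $C_1\bar\rho$, and along it

$$y\le\bar y\le\bar\rho^{4/3},\qquad e\le C\bar\rho^2. \tag{5.4}$$

The same construction works backward in time.

It follows that the end points (5.1) can be joined. The sets $U(q)$ are compact and convex, so the admissible curves form a compact set under uniform convergence. On this set the integral of a smooth one-form is continuous. Hence optimal trajectories exist. Let $K^*$ be any one of them.

Take an interval $I\subset[t_0,t_1]$, and let $\rho_0,\rho_1$ be the values of $\rho$ on $K^*$ at its ends. If $|I|\ge C_1(\rho_0+\rho_1)$, we can compare $K^*$ on $I$ with two connecting arcs joined by a piece of $K_S$. Using (5.2)–(5.4) and $|z|y^{3/2}\le\rho^3$, we get

$$\int_Ie\,dt\le C(\rho_0^3+\rho_1^3)+C\int_I|t|^3dt. \tag{5.5}$$

In particular,

$$\int_{t_0}^{t_1}e\,dt\le C\delta^4. \tag{5.6}$$

**Localization.** Fix $|\bar t|\le3\delta/4$. For $0<r\le\delta/4$ put

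$$E(r)=\int_{\bar t-r}^{\bar t+r}e\,dt,\qquad n(r)=|\bar t|+r .$$

For almost every $r$ we have $E'\ge\frac12(\rho_0^2+\rho_1^2)$. If the interval is too short for (5.5) to apply, then $E'\ge cr^2$. Otherwise

$$E\le C_2(E')^{3/2}+C_2\,rn^3.$$

By (5.6) there is a constant $M\ge2C_2$, independent of $\delta$ and $\bar t$, such that $E\le Mrn^3$ at $r=\delta/4$.

Let $T_0$ be a large constant and suppose that $r\ge T_0|\bar t|^{3/2}$. Then $n\le\eta r^{2/3}$, where $\eta=T_0^{-2/3}+\delta^{1/3}\le1$. Wherever $E>Mrn^3$, each of the two alternatives gives

$$E'\ge c\,r^{2/3}n^2 .$$

On the other hand,

$$(Mrn^3)'\le4Mn^3\le4M\eta\, r^{2/3}n^2 .$$

Choose $T_0$ large and $\delta$ small, so that $4M\eta\le c$. Then $E-Mrn^3$ is nondecreasing wherever it is positive. Since it is not positive at $r=\delta/4$,

$$E(r)\le Mr(|\bar t|+r)^3\qquad\text{for }\ T_0|\bar t|^{3/2}\le r\le\delta/4. \tag{5.7}$$

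Taking $\bar t=0$ and letting $r\to0$ gives $\rho(0)=0$.

For $\bar t\ne0$ take $r=T_0|\bar t|^{3/2}$. Then $E\le C|\bar t|^{9/2}$, so $\rho\le C|\bar t|^{3/2}$ at some point of the interval. The oscillation of $z$ on the interval is at most $Cr$. Since $|(y^{3/2})'|^2\le Cyg$, the oscillation of $y^{3/2}$ is at most $C(rE)^{1/2}\le C|\bar t|^3$. Hence, along $K^*$,

$$|z(t)|\le C|t|^{3/2},\qquad y(t)\le Ct^2\qquad(|t|\le3\delta/4). \tag{5.8}$$

**Negative times.** For $0\le r\le\delta/4$ put

$$E_-(r)=\int_{-\delta/2-r}^0e\,dt,\qquad \bar\rho=\rho(-\delta/2-r)\le C\delta^{3/2}.$$

Compare $K^*$ on this interval with one connecting arc followed by $K_S$. Here $t_+=0$. So (5.2), (5.4) and the first bound in (5.3) give

$$E_-\le C\bar\rho^3+C\delta\bar\rho^{7/3}\le C\delta\bar\rho^{7/3}\le C\delta(E_-')^{7/6}.$$

If $E_-(0)>0$, then $(E_-^{1/7})'\ge c\delta^{-6/7}$, and hence $E_-(\delta/4)\ge c\delta$. For small $\delta$ this contradicts (5.6). Therefore

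$$K^*\text{ coincides with }K_S\text{ for }-\delta/2\le t\le0. \tag{5.9}$$

The number $\delta$ is now fixed.

## 6. THE LIMIT PROBLEM

In this section and the next, $v$ and $w$ without an argument denote values at the origin.

Let $\varepsilon=\varepsilon_j$ be any sequence of positive numbers tending to zero. Rescale $K^*$ by

$$t=\varepsilon+\varepsilon^{3/2}s,\qquad y=\varepsilon^2Y_j(s),\qquad z=\varepsilon^{3/2}Z_j(s).$$

A dot denotes $d/ds$, so that $y'=\varepsilon^{1/2}\dot Y_j$ and $z'=\dot Z_j$. For any curve with bounded rescaled coordinates $(s,Y,Z)$, formula (3.3) gives, uniformly,

$$\varepsilon^{-3}L=\tfrac12\gamma Z^2+\varepsilon^{-1}bgY-\alpha Y+o(1). \tag{6.1}$$

**Compactness.** Fix a bounded interval of $s$. By (5.8), for large $j$ the functions $Y_j,Z_j$ are bounded there by a constant that does not depend on the interval. By (5.7), the integrals of $\varepsilon^{-1}gY_j$ are bounded. By (3.1), the functions $W_j=Y_j^{3/2}$ are then bounded in $H^1$.

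Passing to a subsequence, we may suppose that $(Y_j,Z_j)$ converges locally uniformly to a bounded pair $(Y,Z)$ on the line, and that $W_j\rightharpoonup W=Y^{3/2}$ in $H^1_{\rm loc}$.

The velocities $(y',z')$, regarded as functions of $s$, converge weakly to $(0,\dot Z)$. This limit lies in the convex set $U(0)$. On compact subsets of $\{Y>0\}$ we have $g\to0$ in $L^1$. Hence

$$-w\le\dot Z\le v,\qquad \dot Z=-w\ \text{ where }Y>0. \tag{6.2}$$

In particular, the components of $\{Y>0\}$ have bounded lengths.

Interpreting $Y\dot Y^2$ as $\frac49\dot W^2$, define

$$F(s_0,s_1)=\int_{s_0}^{s_1}\big(\tfrac12\gamma Z^2+\tfrac12\beta Y\dot Y^2-\alpha Y\big)ds .$$

We claim that, along $K^*$,

$$F(s_0,s_1)\le\liminf_j\int_{s_0}^{s_1}\varepsilon^{-3}L\,ds. \tag{6.3}$$

Only the nonnegative middle term of (6.1) needs attention. Fix a compact subset of $\{Y>0\}$ and a small $\eta>0$. The part of this subset where $|y'|>\eta$ has measure tending to zero. So replacing $\dot W_j$ by zero on that part does not change its weak limit. On the remaining part, (3.1) gives

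$$\varepsilon^{-1}bgY_j\ge\big(\tfrac29\beta-C\eta-o(1)\big)\dot W_j^2.$$

Apply weak lower semicontinuity, let $\eta\to0$, and exhaust $\{Y>0\}$. Since $\dot W=0$ almost everywhere on $\{Y=0\}$, this proves (6.3).

**One arch.** Among the functions $Y\ge0$ on $[0,d]$ with $Y^{3/2}\in H^1_0$, we have

$$\min\int_0^d\big(\tfrac12\beta Y\dot Y^2-\alpha Y\big)ds=-\chi d^2,\qquad \chi=\frac{\alpha}{2\pi}\sqrt{\frac{2\alpha}{\beta}} . \tag{6.4}$$

The unique minimizer is the cycloidal arch

$$Y=\frac{2\chi d}{\alpha}\sin^2\vartheta,\qquad s=\frac d\pi(\vartheta-\sin\vartheta\cos\vartheta),\qquad 0\le\vartheta\le\pi. \tag{6.5}$$

To see this, write the integrand as $\frac29\beta\dot W^2-\alpha W^{2/3}$. The functional is strictly convex in $W\ge0$. Along (6.5) the quantity $\frac12\beta Y\dot Y^2+\alpha Y$ is constant, so the Euler equation holds in $(0,d)$. Moreover $\dot W$ is bounded and $W^{-1/3}$ is integrable. Convexity now shows that (6.5) is the minimizer, and integration gives the value $-\chi d^2$.

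**An upper bound.** A *cycle* with parameter $d$ begins and ends at $Y=Z=0$ and has three parts:

1. With $Y=0$, the coordinate $Z$ rises at speed $v$ to $wd/2$.
2. While $Y$ describes (6.5), $Z$ falls at speed $w$ to $-wd/2$.
3. With $Y=0$, $Z$ rises at speed $v$ to zero.

Put

$$\Theta=1+\frac wv,\qquad P=\frac{12\chi}{\gamma w^2},\qquad D=\frac P\Theta,\qquad \Lambda=\frac{\gamma w^2D^2}{24}. \tag{6.6}$$

A cycle lasts a time $\Theta d$, and its mean cost is

$$\frac{\gamma w^2d^2}{24}-\frac{\chi d}{\Theta}=-\Lambda+\frac{\gamma w^2}{24}(d-D)^2. \tag{6.7}$$

A cycle can be approximated by admissible curves of Problem II that begin and end on $K_S$. On the first and third parts use the velocity $(0,v(q))$. On the second part replace the arch by the Lipschitz function $(Y-\eta)_+$, and determine $z'$ from the lower arc. By (3.1) and (6.1), the rescaled duration and cost tend to those of the cycle as $j\to\infty$ and then $\eta\to0$.

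Let $s_1-s_0$ be large, and put $\varrho_i=|Z(s_i)|+Y(s_i)^{3/4}$. Join $K^*$ to $K_S$ by connecting arcs, forward from $s_0$ and backward from $s_1$. By (5.3) and (5.4), their rescaled durations and costs are at most $C\varrho_i+o(1)$. The time left between them is at least $T-o(1)$, where

$$T=s_1-s_0-C(\varrho_0+\varrho_1).$$

In that time insert approximations to $\lfloor T/P\rfloor$ equal cycles of total duration slightly less than $T$, and follow $K_S$ for the remainder. As the total duration is increased to $T$, the parameter of these cycles becomes $d=D+O(1/T)$. The optimality of $K^*$, with (6.3) and (6.7), gives

$$F(s_0,s_1)+\Lambda(s_1-s_0)\le C(\varrho_0+\varrho_1)+\frac{C}{s_1-s_0}. \tag{6.8}$$

The constant is independent of $s_0$ and $s_1$.

**Identification of the limit.** Let

$$\Phi(Z)=\frac1v\Big(\frac{\gamma Z^3}{6}+\Lambda Z\Big).$$

For zeros $s_0<s_1$ of $Y$, define

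$$
\begin{aligned}
X(s_0,s_1)&=F(s_0,s_1)+\Lambda(s_1-s_0)-\Phi(Z(s_1))+\Phi(Z(s_0))\\
&=\int_{s_0}^{s_1}\Big[\big(\tfrac12\gamma Z^2+\Lambda\big)\Big(1-\frac{\dot Z}v\Big)+\tfrac12\beta Y\dot Y^2-\alpha Y\Big]ds .
\end{aligned}
$$

On $\{Y=0\}$ the integrand is at least $\Lambda(1-\dot Z/v)\ge0$.

Consider a component of $\{Y>0\}$ of length $d$, and let $Z_0$ be the value of $Z$ at its midpoint. By (6.2), (6.4) and (6.6), its contribution to $X$ is at least

$$\Theta d\Big[\tfrac12\gamma Z_0^2+\frac{\gamma w^2}{24}(d-D)^2\Big], \tag{6.9}$$

with equality only for the arch (6.5). Thus $X$ is nonnegative and additive over adjacent intervals. By (6.8) and the boundedness of $Y$ and $Z$, it is bounded.

Suppose that $Z\ge0$ on a half-line, or that $Z\le0$ on a half-line. Every component in that half-line has $|Z_0|\ge wd/2$, so (6.9) is at least $c\,d$. There we would have

$$X(s_0,s_1)\ge c\int_{s_0}^{s_1}(1-\dot Z/v)\,ds,$$

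which is unbounded because $Z$ is bounded. Hence $Z$ takes both signs on every half-line.

At the first zero of $Z$ after a negative value, $Y$ must vanish, since $Z$ is strictly decreasing wherever $Y>0$. So there are points with $Y=Z=0$ arbitrarily far out in both directions. Between two such points, (6.8) gives $X\le C/(s_1-s_0)$. It follows that $X$ vanishes identically.

Consequently, every component of $\{Y>0\}$ is an arch (6.5) with $d=D$ and $Z_0=0$, and $\dot Z=v$ almost everywhere outside the arches. Thus the limit has period $P$. It consists of arches of length $D$ and height

$$\bar Y=2\chi D/\alpha,$$

separated by *flat intervals* of length $wD/v$. On each flat interval $Y=0$, and $Z$ rises from $-wD/2$ to $wD/2$.

## 7. THE INTERIOR SEGMENTS

Uniform convergence does not yet determine the junction points. We must show that $K^*$ touches $\mathcal B^*$ between the arches, and that it has no additional small interior segments.

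Fix an interval of $s$ whose ends are summits of arches and which contains at least one whole arch. For large $j$, the corresponding piece of $K^*$ has $y>0$ at both ends. It is optimal between those ends, so the maximum principle applies to it. This restriction to a subarc is the device of Problem I′ in [1].

Let $N$ be the essential supremum of $|p|$ on this piece. By (5.8),

$$
\begin{aligned}
dp_y&=\big[-\lambda_0(a+bz')+O(\lambda_0\varepsilon^2+N)\big]dt+d\nu,\\
\lambda_z'&=-\lambda_0V_z+O(\lambda_0\varepsilon^2+N),\\
\mathcal H'&=O(\lambda_0\varepsilon^2+N).
\end{aligned}\tag{7.1}
$$

Here $V_z=O(\varepsilon^{3/2})$, and the piece lasts a time $O(\varepsilon^{3/2})$. The numbers $\lambda_0$ and $N$ cannot both vanish, for then $\lambda$ and $d\nu$ would vanish too.

**Size of the multipliers.** Suppose that $\lambda_0\varepsilon^2/N\to0$ along a subsequence. By (7.1) and (3.4), the oscillations of $p_z/N$ and of $h(q,p)/N$ tend to zero. By (3.5), it follows that $|p|\ge cN$ almost everywhere.

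The velocities converge weakly to $(0,-w)$ on the arches and to $(0,v)$ on the flat intervals. These are boundary points of the strictly convex set $U(0)$. Applying the supporting linear functions at these points shows that the convergence holds in measure.

The vector $p$ is an inner normal to $U(q)$ at the optimal velocity. The inner normals at $(0,-w)$ and $(0,v)$ have $z$-components of opposite signs. Thus $p_z/N\ge c$ on one set of positive measure and $p_z/N\le-c$ on another. This is a contradiction.

For large $j$ we may therefore normalize so that

$$\lambda_0=1,\qquad p=O(\varepsilon^2),\qquad \lambda_z=O(\varepsilon^2). \tag{7.2}$$

**Existence of contacts.** Let $I$ be a subinterval of a flat interval. Suppose that $Y_j>0$ throughout $I$ for infinitely many $j$. Then $d\nu=0$ on $I$, and by (7.1) the increment of $p_y$ over $I$ is

$$-\varepsilon^{3/2}\big(m_+(0)|I|+o(1)\big).$$

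This contradicts (7.2). Hence every such $I$ contains a zero of $Y_j$ for large $j$.

It follows that each arch corresponds to an interior segment of $K^*$ whose rescaled ends converge to the ends of the arch.

**Exclusion of other interior segments.** Define the absolutely continuous function

$$Q=\mathcal H-V+w(q)\lambda_z .$$

On an interior segment $p$ is continuous, and (3.4) gives, at every point,

$$Q=y\big(a-bw(q)\big)+h(q,p)+w(q)p_z. \tag{7.3}$$

Take an interior segment contained in our piece, and a point of it at which $y$ is greatest. We claim that the last two terms of (7.3) cancel there. This is clear if $p=0$.

If $p\ne0$, the trajectory and multipliers are smooth near the point, and $y'=0$ at it. The velocity is then $(0,-w(q))$ or $(0,v(q))$. In the first case $h=-w(q)p_z$, as claimed.

In the second case $v(q)p_z=h$, so $|p_z|\ge c|p|$. Consequently

$$h_{p_yp_y}=-\frac{(\det G_1)^2p_z^2}{|G_1^Tp|^3}\le-\frac c{|p|},\qquad |h_{p_yp_z}|\le\frac C{|p|}.$$

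From (7.1) and $y'=0$ we get $p_y'=-m_+(0)+o(1)$ and $p_z'=o(1)$. Differentiating $y'=h_{p_y}(q,p)$ now gives

$$y''\ge c/|p|-C.$$

By (7.2) this is positive for large $j$, which is impossible at a maximum. The claim is proved.

Since $a-bw(q)=-\alpha\varepsilon+O(\varepsilon^{3/2})$, we have shown that

$$\varepsilon^{-3}Q=-\alpha Y_j+o(1)\quad\text{at a highest point of each interior segment}, \tag{7.4}$$

uniformly over the segments contained in the piece.

On the other hand, (7.1) and (7.2) give $Q'=-V_z\,(z'+w(q))+O(\varepsilon^2)$. In rescaled variables,

$$\frac d{ds}(\varepsilon^{-3}Q)=-\gamma Z_j(\dot Z_j+w)+o(1).$$

The constant of integration is fixed by applying (7.4) to the segment that corresponds to a whole arch. Hence $\varepsilon^{-3}Q$ converges uniformly. Its limit is $-\alpha\bar Y$ on the arches, and on the flat intervals it is

$$-\alpha\bar Y+\tfrac12\gamma\Theta\big(\tfrac14w^2D^2-Z^2\big).$$

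By (6.6),

$$\tfrac18\gamma\Theta w^2D^2=\tfrac32\chi D=\tfrac34\alpha\bar Y.$$

The limit is therefore at most $-\alpha\bar Y/4$ everywhere.

By (7.4), every interior segment in the piece has rescaled height at least $\bar Y/4-o(1)$. For large $j$ it must meet the set $\{Y>\bar Y/8\}$. But that set is covered by the segments that correspond to the arches. So there are no other interior segments.

## 8. CONCLUSION

The sequence $\varepsilon_j$ was arbitrary. Thus every sequence of positive times tending to zero has a subsequence along which, on bounded intervals of $s$, the interior segments correspond one-to-one to the arches, with convergence of their ends.

In particular, there are interior segments arbitrarily close to the origin on the right. Junction times cannot have positive accumulation points tending to zero, since these could be taken as the $\varepsilon_j$. For the same reason, two interior segments sufficiently near the origin cannot have a common end.

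The interior segments near the origin therefore occupy intervals $(\tau_k',\tau_k)$ that decrease to zero and are separated by boundary segments of positive length. Taking the $\varepsilon_j$ from among the $\tau_k$, we find that

$$\frac{\tau_k-\tau_{k+1}}{\tau_k^{3/2}}\to P,\qquad \frac{\tau_k-\tau_k'}{\tau_k^{3/2}}\to D .$$

The first relation implies $\tau_{k+1}^{-1/2}-\tau_k^{-1/2}\to P/2$, and hence $k^2\tau_k\to4/P^2$. With (5.9), (6.4) and (6.6), this gives the following theorem.

**Theorem 2.** *Let a singular boundary segment $K_S$ of Problem I have a transition point at time $\tau$, and define $\alpha,\beta,\gamma,v,w$ at that point as in Sec. 2. Let $\delta>0$ be sufficiently small. Let the end points satisfy (5.1) in the coordinates of Sec. 3, with time measured from $\tau$. Then optimal trajectories exist, and every optimal trajectory has the following properties.*

*(i) It coincides with $K_S$ for $\tau-\delta/2\le t\le\tau$.*

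*(ii) On some interval immediately to the right of $\tau$, it consists of infinitely many interior segments $\tau_k'<t<\tau_k$, alternating with boundary segments of positive length. These accumulate only at $\tau$.*

*(iii) As $k\to\infty$,*

$$\tau_k-\tau\ \sim\ \frac{\pi^2\beta\gamma^2w^4}{18\,\alpha^3}\,\frac1{k^2},\qquad\qquad \frac{\tau_k-\tau_k'}{\tau_k-\tau_{k+1}}\to\frac v{v+w}.$$

For the example (2.6), this gives $\tau_k\sim2\pi^2/(9k^2)$.

We now perturb $f_0,f_1,G_0,G_1,\theta$ in the $C^\infty$ topology, that is, with uniform convergence of each derivative on compact sets. Since $S_z>0$, the implicit function theorem gives a nearby curve $S=0$ in the perturbed boundary, and the inequalities in (2.2) persist. The zero of $m_-$ is simple, so (2.4) holds at a nearby time.

The coordinates and coefficients of Sec. 3 depend continuously on the data. The constants of Sec. 5 depend only on bounds for finitely many of their derivatives, and on positive lower bounds for $\alpha$, $b$, $\gamma$ and the radius of a disc about zero contained in $U(q)$. Hence one value of $\delta$ serves for all sufficiently close data.

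Choose end points that satisfy (5.1) with $y(t_i)>0$. All the inequalities in (5.1) are then strict, so they survive small changes in both the data and the end points. Sections 6 and 7 apply to each perturbed problem separately and require no uniformity.

The same reasoning applies to time-optimal problems in $\mathbb R^3$ of the form

$$q'=X_0(q)+u_1X_1(q)+u_2X_2(q),\qquad |u|\le1,\qquad\theta(q)\ge0. \tag{8.1}$$

With $q=(\xi,y,z)$, consider data near those of the system

$$\xi'=1-z^2-y(1-\xi+u_2),\qquad y'=u_1,\qquad z'=u_2,\qquad y\ge0. \tag{8.2}$$

Near the origin the three vector fields are independent and $\xi'>0$. Elapsed time is the integral of the form $\omega$ defined by $\omega(X_0)=1$ and $\omega(X_1)=\omega(X_2)=0$.

Take $\xi$ as the independent variable. The velocity sets are bounded projective images of the disc. They are thus ellipses depending smoothly on the point and continuously on the data, and we obtain an instance of Problem I. For (8.2),

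$$\omega=\frac{d\xi+y\,dz}{1-z^2-y(1-\xi)} .$$

Along $y=z=0$ we find $S=0$, $S_z=2$, $v=w=1$, $m_-=-\xi$, and $m_+=2-\xi$. So the origin is a transition point.

The end points (5.1) can be joined in time $O(\delta)$. Every time-optimal trajectory between them therefore stays in the neighborhood where this reduction is valid. We have proved our last theorem.

**Theorem 3.** *Suppose that an instance of Problem I has a transition point, as (2.6) does. Then there are a $C^\infty$ neighborhood of its data $(f_0,f_1,G_0,G_1,\theta)$ and a nonempty open set of pairs of end points with the following property. For every problem in the neighborhood and every pair in the set, optimal trajectories exist, and all of them satisfy (i)–(iii) of Theorem 2 at the transition point of that problem.*

*Likewise, there are a $C^\infty$ neighborhood of (8.2) among the problems (8.1) and a nonempty open set of pairs of end points for which time-optimal trajectories exist and all have infinitely many junction points.*

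**Remark 2.** By Sec. 7, the optimal velocity is close to each of $(0,-w)$ and $(0,v)$ on sets of positive measure arbitrarily near $\tau$. Hence no optimal control in Theorem 2 is piecewise continuous. This remains true for all analytic or polynomial data in the open sets of Theorem 3.

**Remark 3.** Openness is asserted within the class of problems whose dynamics and cost are affine in the control. Nothing is claimed here for perturbations that make the cost strictly convex in $u$, for other control sets, or for higher dimensions.
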